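# CHARACTERIZATION OF EQUIVALENT KERNELS FOR MULTIVARIATE SPLINE SMOOTHING WITH VARIABLE SMOOTHING PARAMETER

Claude

*Autonomous unpublished manuscript*

Running Title: WHICH KERNELS ARE EQUIVALENT KERNELS

**Abstract**

We determine which linear smoothers are splines with a *variable* smoothing parameter $k$, for the penalty $\int k|\nabla^m f|^2$ on a bounded convex domain of dimension $d\ge2$. For any $n$ distinct design points and $2m>d$, a matrix is the hat matrix of such a spline if and only if it is symmetric, reproduces polynomials of degree less than $m$, and has its remaining eigenvalues in $(0,1)$. The equality is exact, and $k$ may be taken to be a positive polynomial. On the cube, its degree and the ratio $\sup k/\inf k$ are at most a power of $n$, provided that a negative power of $n$ separates the design points from each other and from the boundary, and the remaining eigenvalues from 0 and 1. A ratio of polynomial size is in general necessary. For a design density bounded above and below and $2m>d+1$, every continuous kernel that satisfies the same conditions, with eigenvalues in $[0,1]$, is a uniform limit of equivalent kernels. This has no counterpart on the line. In particular, the planar thin-plate spline can have the Gaussian kernel as its asymptotically equivalent kernel, and can coincide at the design points with universal kriging for any nondegenerate covariance.

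*Key words and phrases.* Equivalent kernel, Green's function, linear smoother, simplex spline, thin-plate spline, variable smoothing parameter.

## 1. Introduction.

Suppose that a function $g$ on a bounded open convex set $\Omega\subset\mathbb R^d$ is observed at distinct points $t_1,\dots,t_n\in\Omega$,

$$y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

with independent $N(0,\sigma^2)$ errors. For $2m>d$, the smoothing spline $\hat g$ with variable smoothing parameter $k(\cdot)>0$ minimizes

$$\frac1n\sum_{i=1}^n(y_i-f(t_i))^2+J_k(f),\qquad J_k(f)=\int_\Omega k(x)\,|\nabla^mf(x)|^2dx, \tag{1.1}$$

over the Sobolev space $W_2^m(\Omega)$. Here $|\nabla^mf|$ is the Euclidean norm of the tensor of $m$-th derivatives, so that $d=m=2$ gives the thin-plate penalty (Wahba 1990). The fitted values have the form $\hat g(t_i)=n^{-1}\sum_jW_n(t_i,t_j)y_j$, and $W_n$ is called the equivalent kernel.

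On the line this kernel is well understood. Silverman (1984) found its asymptotic shape for constant $k$; see also Nychka (1995), Eggermont and LaRiccia (2006) and Schwarz and Krivobokova (2016). Abramovich and Steinberg (1996) and Pintore, Speckman and Holmes (2006) used a variable $k$ for spatial adaptation. Abramovich and Grinshtein (1999) obtained the corresponding kernel by the WKB-method, when $k$ is a small multiple of a fixed smooth function. Wang, Du and Shen (2013) went on to the asymptotic risk and its minimization over $k$. According to these results, $m$ fixes the local shape of the kernel, while $k$ and the design density fix its local bandwidth. Variable smoothing parameters are used for surfaces with the same purpose (Yue and Speckman 2010).

This work leaves the converse question open. Which kernel estimators, and more generally which linear smoothers, are splines for *some* $k$? In Bayesian terms, which prior opinions about $g$ can be expressed by a choice of $k$? Three restrictions are evident: the smoother must be symmetric, must reproduce polynomials of degree less than $m$, and must shrink all components orthogonal to them. One would expect many more, since the penalty is local and isotropic and has only one scalar coefficient.

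We prove that for $d\ge2$ there are no others. At a finite design, every matrix with these three properties is exactly the hat matrix of (1.1) for a positive polynomial $k$ (Theorem 1). For a continuous design, the same properties describe the norm closure of the set of spline smoothers among compact operators, and they do so precisely when $d\ge2$ and $m\ge2$ (Theorem 2). Thus the order of a multivariate spline with unrestricted $k$ limits neither the shape of its kernel nor its order of accuracy, and the kernel need not be local at all. On the cube, under polynomial separation conditions, all this already happens in a range $n^{-C}\le k\le n^C$ (Theorem 3).

It is elementary that a symmetric shrinking smoother solves a penalized least squares problem with *some* quadratic penalty (Buja, Hastie and Tibshirani 1989). The difficulty is to obtain the penalty $J_k$. The closest results known to us come from mechanics. Camar-Eddine and Seppecher (2002, 2003) described the variational limits of diffusion and elasticity energies in three dimensions. Guevara Vasquez, Milton and Onofrei (2011) characterized the response matrices of spring networks, including planar ones. From these papers we borrow the plan of superposing structures of rank one, and the observation that straight members may cross without interacting. They concern first-order energies or discrete networks. Here the energy has arbitrary order $m\ge2$, a polynomial coefficient realizes the target exactly, and the size of that coefficient is controlled. The main new tool is a construction of piecewise polynomials that approximate arbitrary functions and are determined by their break sets alone. For $m=2$ it is related to Johansen's (1974) theorem on the density of extremal convex functions in the plane.

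Section 2 contains the construction and the two characterization theorems. Section 3 gives their consequences for Bayesian error bounds, minimax risk and the selection of $k$. Section 4 establishes the polynomial bounds. Technical lemmas are proved in the Appendix.

## 2. Characterization of equivalent kernels.

We first express the smoother through a covariance operator. We then construct the special piecewise polynomials, and at the end of the Section we convert them into smoothing parameters.

### 2.1. The spline and its covariance operator.

A smoothing parameter is a measurable function on $\Omega$ lying between two positive constants. Let $\mathcal P$ be the space of polynomials of degree less than $m$. We consider two kinds of design measure $F$. For a *finite design*, $F$ is the empirical measure of the $t_i$'s and $2m>d$. For a *continuous design*, $F$ has a density $p$ on $\Omega$ lying between two positive constants.

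Norms and inner products are those of $L_2(F)$ unless indicated, and $\psi\otimes\psi$ is the operator $z\mapsto\langle z,\psi\rangle\psi$. Let $P$ be the orthogonal projector onto $\mathcal P$ in $L_2(F)$.

Let $S_ky$ be the minimizer of $\|y-f\|^2+J_k(f)$, which is unique as an element of $L_2(F)$. For a finite design, $S_k$ is the hat matrix $(W_n(t_i,t_j)/n)$. For a continuous design with $2m>d$, it has a continuous kernel $W_k(x,x')=G(x,x')/p(x')$ with respect to $F$, where $G$ is the Green's function of the Euler equation.

The quotient $W_2^m/\mathcal P$ is a Hilbert space with squared norm $J_k$. Define $Bf=(I-P)f$ on it and put $Q_k=BB^*$. Minimizing first over the polynomial part of $f$, we obtain

$$S_k=P+Q_k(I+Q_k)^{-1}, \tag{2.1}$$

$$\langle Q_kz,z\rangle^{1/2}=\sup\{\langle z,(I-P)f\rangle:\ J_k(f)\le1\}. \tag{2.2}$$

Up to a constant factor, $Q_k$ is the prior covariance of the non-polynomial part of $g$. By (2.2),

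$$k\le c\,k'\quad\text{implies}\quad Q_{k'}\le c\,Q_k. \tag{2.3}$$

In particular, $Q_k$ is continuous in $k$ under uniform convergence.

### 2.2. Hinged functions.

Think of $k$ as the stiffness of a plate. If the plate is very stiff except along some thin strips, it behaves like a mechanism of panels joined by hinges, and the prior is concentrated near the motions of this mechanism. We look for a mechanism whose only motions are combinations of prescribed functions. From now on $d\ge2$ and $m\ge2$, unless stated otherwise.

A *hinge set* $\Sigma$ is a finite union of closed convex polyhedra of dimension $d-1$, possibly unbounded. For an open convex set $U$, let $\mathcal S(\Sigma,U)$ consist of the functions that are locally in $W_1^{m-1}$ on $U$ and agree with a member of $\mathcal P$ on each component of $U\setminus\Sigma$. A member of some $\mathcal S(\Sigma,\mathbb R^d)$ is called a *hinged function*.

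Cover $\Sigma$ by a finite family $\mathcal A$ of hyperplanes $H=\{\ell_H=0\}$, with $\ell_H$ affine. A piecewise polynomial is locally in $W_1^{m-1}$ exactly when its derivatives of order at most $m-2$ match across these hyperplanes. Equivalently, near a point that lies on $H$ and on no other member of $\mathcal A$, the piece on the side $\ell_H>0$ exceeds the other piece by $c\,\ell_H^{m-1}$. We call the number $c$ the *jump* on $H$ at that point. Such functions $f$ are continuous, and $\nabla^mf$ is a measure on the hyperplanes whose surface density is proportional to the jump.

A *flat* is a nonempty intersection of two distinct members of $\mathcal A$. If a point $x$ lies on exactly one flat $V$, then all members of $\mathcal A$ through $x$ contain $V$. The jump on such a hyperplane is said to *change at* $x$ if its values near $x$ on the two sides of $V$ differ. The next fact is the familiar conformality condition for multivariate splines (see Chui and Wang 1983).

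**Lemma 1** *At a point lying on exactly one flat, either no jump changes or at least $m+1$ jumps change.*

**Proof.** Go once around the flat $V$ and add the differences of consecutive polynomial pieces. This gives $\sum_{H\supset V}\pm\Delta_H\ell_H^{m-1}=0$, where $\Delta_H$ is the change of the jump on $H$. The $\ell_H$'s are pairwise non-proportional elements of a two-dimensional space. By the Vandermonde determinant, any $m$ or fewer of their $(m-1)$-th powers are linearly independent. □

Points lying on two flats form a set of dimension at most $d-3$. Hence a jump that changes nowhere in a relatively open convex subset of $H$ is constant on that subset.

We say that hinged functions $\phi_1,\dots,\phi_R$ form a *rigid system* in $\Omega$ if

(i) the measures $\nabla^m\phi_r$ are mutually singular, are nonzero in $\Omega$, and give no mass to $\partial\Omega$;

(ii) with $\Sigma=\bigcup_r\operatorname{supp}\nabla^m\phi_r$, we have $\mathcal S(\Sigma,\Omega)=\mathcal P+\operatorname{span}\{\phi_1,\dots,\phi_R\}$.

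### 2.3. Construction of rigid systems.

Sums of truncated powers $\sum_jc_j(\ell_j)_+^{m-1}$ approximate any continuous function, but their hinges move independently of each other. We shall tie the hinges together by placing small functions, called *couplers*, where they cross. A coupler is a bivariate simplex spline (Micchelli 1980) with suitably placed knots.

**Lemma 2** *Let $c,c'\ne0$. There are nonzero points $z_0,\dots,z_{m+1}$ in the $(u,w)$-plane and a compactly supported hinged function $\beta$ with the following properties. No three of the points are collinear. The lines $z_0z_1$ and $z_2z_3$ are the axes $u=0$ and $w=0$, and no other line $z_az_b$ contains the origin. The hinges of $\beta$ are the segments $[z_a,z_b]$, each with a constant nonzero jump. The jump on $[z_0,z_1]$, relative to $u$, is $c$, and the jump on $[z_2,z_3]$, relative to $w$, is $c'$.*

Let $H_j=\{\ell_j=0\}$ be finitely many distinct hyperplanes meeting $\Omega$, no three of which share a flat, and let $c_j\ne0$. Suppose that a graph is given on the indices, such that $V_e=H_i\cap H_j$ meets $\Omega$ for every edge $e=(i,j)$. For each edge take $\beta$ from Lemma 2 with $(c,c')=(c_i,c_j)$, and put

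$$\beta_e=s_e^{m-1}\beta(\pi_e/s_e),\qquad \pi_e=(\ell_i,\ell_j),\quad s_e>0.$$

For the $r$-th connected component of the graph define

$$\phi_r=\sum_{j\text{ in component }r}c_j(\ell_j)_+^{m-1}-\sum_{e\text{ in component }r}\beta_e. \tag{2.4}$$

**Proposition 1** *There are arbitrarily small scales $s_e$ for which the functions (2.4) form a rigid system in $\Omega$.*

**Proof.** Call the sets $\pi_e^{-1}(s_ez_a)$ the *corners* of $e$, and the sets $\pi_e^{-1}(s_e[z_a,z_b])$ its *strips*. The hyperplanes containing the strips are the hyperplanes of $e$. Two of the strips lie in $H_i$ and $H_j$, and we call them *welds*. The other strips and their hyperplanes are *auxiliary*.

For small scales every corner meets $\Omega$. Also, the flats $V_e$ are distinct, so each contains a point of $\Omega$ that lies on no other $V_{e'}$. Hence, for small scales, each weld of $e$ has a relatively open piece in $\Omega$ outside the supports of all the other couplers.

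*Choice of the scales.* We treat the edges one at a time. Let $\mathcal A$ consist of all the $H_j$'s and the auxiliary hyperplanes introduced so far. For the next edge $e=(i,j)$ we require that

(a) no new auxiliary hyperplane belongs to $\mathcal A$ or contains a flat of $\mathcal A$;

(b) no flat formed by two hyperplanes of $e$ lies in a member of $\mathcal A$ other than $H_i$ and $H_j$.

As $s_e$ varies, an auxiliary hyperplane runs through disjoint parallel positions. So (a) excludes only finitely many values. A flat in (b) has the form $\pi_e^{-1}(s_ez)$. If it lies in $H\in\mathcal A$ for two values of $s_e$, then $H\supset V_e$. By (a) for the earlier edges, this forces $H=H_i$ or $H=H_j$. So (b) also excludes only finitely many values.

Let a flat $V$ of the final family lie in at least three hyperplanes. Let $e$ be the last edge that contributed an auxiliary hyperplane containing $V$. By (a), at most one earlier hyperplane contains $V$, and so two auxiliary hyperplanes of $e$ do. By (b), only hyperplanes of $e$ contain $V$. Write $V=\pi_e^{-1}(s_ez)$. If $z$ is not one of the $z_a$'s, the lines through $z$ use disjoint pairs of these points, so there are at most $(m+2)/2\le m$ of them. A corner of $e$, by (a) and (b), lies in exactly $m+1$ hyperplanes, all of them hyperplanes of $e$.

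Lemma 1 now shows that jumps can change only at corners, and that at a point of a corner either all $m+1$ jumps change or none does.

*Rigidity.* Let $f\in\mathcal S(\Sigma,\Omega)$. On an auxiliary hyperplane, the jump of $f$ is zero outside the strip. It is constant on the part of the strip in $\Omega$, because that part is convex and this hyperplane contains no corners except the two that bound the strip.

Choose numbers $a_e$ so that $\tilde f=f+\sum_ea_e\beta_e$ has zero jump on one auxiliary strip of each edge. No jump of $\tilde f$ changes at the two corners of this strip. Therefore all auxiliary strips that end at these corners have zero jump too. The auxiliary segments form the complete graph on $m+2\ge4$ points with two disjoint edges removed, and this graph is connected. Hence all auxiliary jumps of $\tilde f$ vanish, and no jump of $\tilde f$ changes anywhere. Its jump on $H_j\cap\Omega$ is thus a constant $b_jc_j$, and

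$$f=q+\sum_jb_jc_j(\ell_j)_+^{m-1}-\sum_ea_e\beta_e,\qquad q\in\mathcal P.$$

On the piece of the weld of $e$ in $H_i$ selected above, the jump of (2.4) is $c_i-c_i=0$. Almost all points of this piece are therefore outside $\Sigma$, and the jump $(b_i-a_e)c_i$ of $f$ must vanish there. The same holds in $H_j$, so $b_i=a_e=b_j$. The coefficients are constant on each component of the graph, which proves (ii).

Different $\phi_r$'s use different hyperplanes, each $\phi_r$ has a nonzero jump in $\Omega$, and all the hyperplanes meet the open convex set $\Omega$. This gives (i). □

**Proposition 2** *Let $\psi_1,\dots,\psi_R\in C(\bar\Omega)$ and $\eta>0$. There is a rigid system with $\sup_\Omega|\phi_r-\psi_r|<\eta$ for all $r$. Its hinge set can be made to avoid any given finite set.*

**Proof.** Every polynomial is a sum of univariate polynomials in linear forms. On a bounded interval, each of these is a uniform limit of splines of degree $m-1$. Hence $\psi_r$ is approximated by a finite sum $q_r+\sum_jc_j(\ell_j)_+^{m-1}$ with $q_r\in\mathcal P$. Terms whose hyperplanes miss $\Omega$ are absorbed into $q_r$. After a small perturbation, at least one term remains and the hyperplanes are distinct.

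For two consecutive hyperplanes $H,H'$ of the sum, take a hyperplane through a point of $(H\setminus H')\cap\Omega$ and a point of $(H'\setminus H)\cap\Omega$. Insert the corresponding term between them, with a very small coefficient. Now consecutive hyperplanes cross inside $\Omega$, and this property survives small perturbations. Perturb the constant terms of the $\ell_j$'s so that, over all $r$, the hyperplanes are distinct, avoid the finite set, and no three share a flat.

Apply Proposition 1 to the graph that joins consecutive terms of each sum, and add $q_r$ to (2.4). The coupler $\beta_e$ is $O(s_e^{m-1})$ and is supported within $O(s_e)$ of $V_e$, so small scales give the result. □

### 2.4. The characterization theorems and their discussion.

**Theorem 1** *Let $d\ge2$ and $2m>d$, and let $t_1,\dots,t_n$ be distinct points of a bounded open convex set $\Omega$. A matrix $S$ equals $S_k$ for some smoothing parameter $k$ if and only if*

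$$S=S^T,\qquad SP=P,\qquad\text{the eigenvalues of }S\text{ on }\mathcal P^\perp\text{ lie in }(0,1). \tag{2.5}$$

*In this case $k$ can be chosen to be a polynomial that is positive on $\bar\Omega$.*

**Proof.** Any values at the design points can be interpolated by a smooth function. Hence $Q_k$ is positive definite on $\mathcal P^\perp$, and (2.1) gives (2.5).

Conversely, assume (2.5). Let $Q=S(I-S)^{-1}$ on $\mathcal P^\perp$ and $Q=0$ on $\mathcal P$. We have to solve $Q_k=Q$, and may suppose that $N=\dim\mathcal P^\perp\ge1$.

Let $\rho_\delta$ be a standard nonnegative mollifier supported in the ball of radius $\delta$. For a rigid system and $\gamma\in\Gamma=[1/2,3/2]^R$, define

$$\frac1{k_{\delta,\gamma}}=\delta+\rho_\delta*\mu,\qquad \mu=\sum_r\gamma_r\mu_r, \tag{2.6}$$

where $\mu_r=\nu_r|\nabla^m\phi_r|$ and $\nu_r=|\nabla^m\phi_r|(\Omega)$. Write $\bar\phi_r=(I-P)\phi_r$.

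**Lemma 3** *Let the design be continuous, or finite and disjoint from $\Sigma$. As $\delta\to0$,*

$$Q_{k_{\delta,\gamma}}\to\sum_r\gamma_r\,\bar\phi_r\otimes\bar\phi_r$$

*in operator norm, uniformly in $\gamma\in\Gamma$. For a continuous design with $2m>d+1$, the kernels converge uniformly on $\bar\Omega\times\bar\Omega$.*

The next lemma turns approximation into equality. A similar topological step was used by Colin de Verdière (1987) to prescribe eigenvalues.

**Lemma 4** *Let $\lambda$ be the least eigenvalue of $Q$ on $\mathcal P^\perp$. There are $\psi_1,\dots,\psi_R\in\mathcal P^\perp$, with $R=N^2$ and $Q=\sum_r\psi_r\otimes\psi_r$, that have the following property. If positive functions $k_\gamma\in C(\bar\Omega)$ depend continuously on $\gamma\in\Gamma$ and*

$$\Big\|Q_{k_\gamma}-\sum_r\gamma_r\psi_r\otimes\psi_r\Big\|\le\frac{\lambda}{4N}\quad\text{for all }\gamma\in\Gamma, \tag{2.7}$$

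*then $Q_{k_\gamma}=Q$ for some $\gamma$.*

Extend these vectors $\psi_r$ to continuous functions on $\bar\Omega$. By Proposition 2 and Lemma 3, there are a rigid system and a $\delta$ for which $k_{\delta,\gamma}$ satisfies (2.7) with half the stated bound.

Let $k_\gamma$ be the tensor-product Bernstein polynomial of $k_{\delta,\gamma}$, of degree $L$ in each variable, on a cube containing $\Omega$. It depends continuously on $\gamma$ and lies between the extreme values of $k_{\delta,\gamma}$ on that cube. Its error is $O(L^{-1/2})$ times the Lipschitz constant of $k_{\delta,\gamma}$. By (2.3), it satisfies (2.7) for large $L$, and Lemma 4 completes the proof. □

**Theorem 2** *Let the design be continuous on a bounded open convex set $\Omega$. Let $\mathcal K$ be the set of compact self-adjoint operators $S$ on $L_2(F)$ with $0\le S\le I$ and $SP=P$.*

(a) *If $d\ge2$ and $m\ge2$, the closure of $\{S_k\}$ in operator norm is $\mathcal K$.*

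(b) *If $d\ge2$ and $2m>d+1$, a continuous function on $\bar\Omega\times\bar\Omega$ is a uniform limit of equivalent kernels $W_k$ if and only if it is the kernel of a member of $\mathcal K$.*

(c) *If $d=1$ or $m=1$, the closure of $\{S_k\}$ is strictly smaller than $\mathcal K$.*

**Proof.** The set $\mathcal K$ is closed and contains every $S_k$. This proves necessity in (a) and (b).

Let $S\in\mathcal K$. Then $S-P=\sum_r\lambda_re_r\otimes e_r$ with orthonormal $e_r\in\mathcal P^\perp$ and $0<\lambda_r\le1$. In case (b), Mercer's theorem says that the $e_r$'s are continuous and that the series of kernels converges uniformly. In both cases we may therefore assume that the sum is finite and all $\lambda_r<1$. Then

$$S=P+Q(I+Q)^{-1},\qquad Q=\sum_r\psi_r\otimes\psi_r,\qquad\psi_r=\{\lambda_r/(1-\lambda_r)\}^{1/2}e_r.$$

Continuous functions are dense in $L_2(F)$. So Proposition 2 and Lemma 3 give a sequence $Q_k\to Q$ in norm, with uniform convergence of kernels in case (b). Now (2.1) gives (a). Part (b) follows from the identity

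$$W_k(x,x')=P(x,x')+Q_k(x,x')-\langle Q_k(x,\cdot),(I+Q_k)^{-1}Q_k(x',\cdot)\rangle .$$

For (c), let $m=1$. Replacing $f$ by $|f|$ in the criterion shows that $S_k$ maps nonnegative functions to nonnegative functions, and this property passes to limits. It fails for $P+e\otimes e\in\mathcal K$ if $e$ is a continuous unit function of mean zero with $e(x)e(x')<-1$ for some $x,x'$.

Let $d=1$, and cut $\Omega$ into two intervals. If $y$ vanishes on the left one, then $S_ky$ solves there a homogeneous equation of order $2m$ with $m$ natural conditions at the left endpoint. So the off-diagonal block of $S_k$ has rank at most $m$, and this too passes to limits. For the projector onto polynomials of degree at most $m$, the block has rank $m+1$. □

We can now say exactly which convolution kernels are asymptotically equivalent kernels, in the sense used by Abramovich and Grinshtein (1999). As in their paper, $1/h$ plays the role of the bandwidth.

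**Corollary 1** *Let $d\ge2$ and $2m>d+1$, let $\Omega$ have unit volume, and let $p\equiv1$. Let $K$ be bounded, continuous and integrable on $\mathbb R^d$. There exist smoothing parameters $k_h$ with*

$$\sup_{x,x'\in\Omega}\big|h^{-d}W_{k_h}(x,x')-K(h(x-x'))\big|\to0,\qquad h\to\infty,$$

*if and only if $K$ is even and $0\le\int K(x)e^{i\omega\cdot x}dx\le1$ for all $\omega$.*

**Proof.** The condition says that convolution with $K$ is a self-adjoint operator between $0$ and $I$ on $L_2(\mathbb R^d)$. It is necessary because $W_k$ is symmetric and $0\le S_k\le I$: apply these inequalities to $f(h(x-x_0))$, with $x_0\in\Omega$ and $f$ continuous of compact support, and let $h\to\infty$.

Conversely, let $T_h$ be the operator on $L_2(\Omega)$ with kernel $h^dK(h(x-x'))$. Then $P+(I-P)T_h(I-P)$ belongs to $\mathcal K$. Its kernel is continuous and differs from that of $T_h$ by at most $C(1+\int|K|)$, uniformly in $h$. Apply Theorem 2(b). □

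**Remark 1.** The Fourier condition in Corollary 1 is the one found by Cline (1988) for admissibility of kernel density estimators. The Gaussian kernel and its anisotropic versions satisfy it. The Epanechnikov kernel does not.

**Remark 2.** These results do not conflict with WKB-asymptotics, in which $k$ is almost constant over one bandwidth. The functions (2.6) oscillate strongly on a much finer scale. On the line, Theorem 2(c) shows that even such oscillation cannot produce all kernels. Hinges there are points, and they have no crossings at which to be coupled.

**Remark 3.** In the borderline case $2m=d+1$, for example $d=3$ and $m=2$, Theorems 1 and 2(a) apply. We have not proved uniform convergence of kernels in that case.

## 3. Statistical consequences.

In this Section the assumptions of Theorem 1 are in force.

Under the Bayesian model for the spline, the posterior distribution of $(g(t_1),\dots,g(t_n))$ is $N(S_ky,\sigma^2S_k)$, and the usual error bounds are derived from it (Wahba 1983). The function $k$ is usually read as a statement about local curvature. In fact it can express any nondegenerate Gaussian opinion about the non-polynomial part of these values.

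**Corollary 2** *Let $g$ be, a priori, the sum of a member of $\mathcal P$ with flat prior and a centred Gaussian field whose covariance matrix $\mathbf C$ at the design points is positive definite. There is a polynomial $k>0$ such that, for every $\sigma$ and $y$, the posterior distribution of $(g(t_i))$ is $N(S_{\sigma^2k}\,y,\ \sigma^2S_{\sigma^2k})$.*

**Proof.** By Theorem 1 and (2.1), we can choose $k$ with $Q_k=(I-P)\mathbf C(I-P)$. Then $S_{\sigma^2k}=P+Q_k(\sigma^2I+Q_k)^{-1}$, and the claim is the usual formula for a normal posterior. □

So universal kriging with a Matérn, Gaussian or any other nondegenerate covariance agrees at the design points with a spline, in both its estimates and its error bounds.

Next, let $\mathrm{MSE}(A,g)=E\|Ay-g\|^2$ for an $n\times n$ matrix $A$.

**Corollary 3** *Let $\mathcal G=\mathcal G_0+\mathcal P$, where $\mathcal G_0$ is a nonempty class of functions uniformly bounded at the design points. Then*

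$$\inf_k\sup_{g\in\mathcal G}\mathrm{MSE}(S_k,g)=\inf_A\sup_{g\in\mathcal G}\mathrm{MSE}(A,g).$$

**Proof.** A finite supremum forces $AP=P$. Following Cohen (1966), put $T=\{(I-A)^T(I-A)\}^{1/2}$. Then $TP=0$ and $\|Tg\|=\|(I-A)g\|$. Since $\operatorname{tr}T\ge\operatorname{tr}(I-A)$, we also have $\operatorname{tr}(I-T)^2\le\operatorname{tr}A^TA$. So the positive part of $I-T$ has no larger bias and no larger variance than $A$. It is a limit of matrices satisfying (2.5), and the maximal risk is continuous on the set $\{A:AP=P\}$. □

For example, take a regular grid in the square and a Hölder ball of smoothness $\alpha$. Least squares piecewise polynomials of sufficiently high degree have risk $O(n^{-\alpha/(\alpha+1)})$. Hence the thin-plate spline with $m=2$ attains this rate for every $\alpha>0$, with a non-random $k$ that depends on $n$ and on the ball. There is no saturation at smoothness $2m$ and no loss from the boundary.

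The same richness defeats unrestricted selection of $k$.

**Corollary 4** *Suppose that $\dim\mathcal P^\perp\ge2$. For every $g$ and every data vector $y$,*

$$\inf_k\mathrm{MSE}(S_k,g)\le\frac{(\dim\mathcal P+1)\sigma^2}{n},\qquad\inf_k\frac{\|y-S_ky\|^2}{(1-n^{-1}\operatorname{tr}S_k)^2}=0 .$$

**Proof.** The orthogonal projectors onto $\mathcal P+\operatorname{span}\{g\}$ and $\mathcal P+\operatorname{span}\{y\}$ are limits of matrices satisfying (2.5). The second has trace at most $n-1$. □

The ideal $k$ thus has parametric risk for every response function, and generalized cross-validation approaches its infimum by interpolating the data. Optimality results for data-driven $k$, such as that of Kim and Huo (2014) on the line, can be expected for surfaces only within restricted families.

## 4. The size of the smoothing parameter.

The proof of Theorem 1 gives no bound on $k$. Ordinary spatial adaptation already calls for a polynomially large range. A bandwidth $k^{1/2m}$ that varies from the design spacing to the size of the domain requires $\sup k/\inf k$ of order $n^{2m/d}$. We show that a polynomial range is also enough for Theorem 1. We have not tried to find the best exponent.

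**Theorem 3** *Let $\Omega=(0,1)^d$, $d\ge2$ and $2m>d$. There are constants $C,c>0$, depending only on $m$ and $d$, for which the following holds.*

(a) *Let $M\ge2$, and let the design points be at distance at least $1/M$ from each other and from $\partial\Omega$. Let $S$ satisfy (2.5), with its eigenvalues on $\mathcal P^\perp$ in $[1/M,1-1/M]$. Then $S=S_k$ for a polynomial $k$ of degree at most $M^C$ such that $M^{-C}\le k\le M^C$ on $\bar\Omega$.*

(b) *Let the design consist of the centres of $n=L^d$ equal subcubes, with $L\ge m+1$. If $S_k=(I+P)/2$, then $\sup k/\inf k\ge c\,n^{2m/d}$.*

We need a quantitative form of rigidity for one fixed hinge pattern. Write $\Sigma^\delta$ for the closed $\delta$-neighbourhood of $\Sigma$.

**Lemma 5** *Let $\Sigma$ be a hinge set and $D$ an open cube. There is a constant $C$ such that, for all small $\delta$ and all $f\in W_1^m(D)$, the distance in $L_1(D)$ from $f$ to $\mathcal S(\Sigma,D)$ is at most*

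$$C\Big(\int_{D\setminus\Sigma^\delta}|\nabla^mf|+\delta^{1/d}\int_D|\nabla^mf|\Big).$$

**Proof of Theorem 3(a).** We assemble the mechanism from finitely many types of tile. The parameters $\tau,s,\zeta,b,1/\Lambda,\delta$ are chosen in this order. Each is a sufficiently large negative power of $M$, with an exponent depending only on $m$ and $d$. We write $X\lesssim Y$ for $X\le M^CY$, where $C$ may depend on the exponents already chosen but not on later ones. In particular, $n\lesssim1$.

Take $Q$ and the $\psi_r$'s as in the proof of Theorem 1. The eigenvalues of $Q$ on $\mathcal P^\perp$ lie in $[1/M,M]$, so $R\lesssim1$ and $|\psi_r(t_i)|\lesssim1$. Write $\phi_a=\sum_ra_r\phi_r$ and $|a|_\gamma^2=\sum_ra_r^2/\gamma_r$. We shall construct hinged functions $\phi_r$ and parameters $k=k_{\delta,\gamma}$ of the form (2.6) such that, for all $\gamma\in\Gamma$:

(I) $|\phi_r(t_i)-\psi_r(t_i)|\le\tau$ for all $r$ and $i$.

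(II) If $|a|_\gamma\le1$, there is an $f$ with $J_k(f)\le1+\tau$ and $\max_i|(f-\phi_a)(t_i)|\le\tau$.

(III) If $J_k(f)\le1$, there are $q\in\mathcal P$ and $a$ with $|a|_\gamma^2\le1+\tau$ and $\max_i|(f-q-\phi_a)(t_i)|\le\tau$.

By (2.2), these properties bound the left side of (2.7) by $M^{C_0}\tau$, where $C_0$ does not depend on any of the parameters. Fix $\tau$ so that this is at most $\lambda/(8N)$.

*Step 1: a separating coordinate.* Put $u=x_1+\theta\cdot(x_2,\dots,x_d)$, with $\theta$ uniformly distributed on $[0,1/(8d^2M)]^{d-1}$, and let $u_i=u(t_i)$. If the first coordinates of $t_i$ and $t_j$ differ by at least $1/(dM)$, then $|u_i-u_j|\ge1/(2dM)$. Otherwise another coordinate differs by at least $1/(dM)$, and $\Pr(|u_i-u_j|<\eta)\le16d^3M^2\eta$.

By the union bound, for a suitable $s\le1/(8mM)$ we can fix $\theta$ so that the $u_i$'s are at least $(m+1)s$ apart. We use the coordinates $(u,w,x_3,\dots,x_d)$, where $w=x_2$. This linear change of variables and its inverse have norm at most 2.

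*Step 2: the hinged functions.* With $\alpha_r=1/4+r/(4R)$, the sum of B-splines

$$\sum_{i=1}^n\frac{\psi_r(t_i)}{(s\alpha_r)^{m-1}}\sum_{l=0}^m(-1)^l\binom ml(u-u_i+s\alpha_r-ls)_+^{m-1} \tag{4.1}$$

interpolates $\psi_r$, and its coefficients are $\lesssim1$. Its knots, over all $r$, lie in $[1/(2M),1-1/(2M)]$. They are at least $s/(4R)$ apart, and at least $s/4$ from every $u_i$.

Replace each term $c(u-\kappa)_+^{m-1}$ of (4.1) by $\lfloor|c|/\zeta\rfloor$ terms $\operatorname{sign}(c)\,\zeta(u-\kappa')_+^{m-1}$, where $\kappa'$ runs through consecutive points of $b\mathbb Z$ next to $\kappa$. Add one term $\zeta(w-w_r)_+^{m-1}$, where the $w_r$'s are distinct points of $b\mathbb Z\cap[1/(3M),2/(3M)]$. We call $\{u=\kappa'\}$ and $\{w=w_r\}$ the *main* hyperplanes. They are all distinct when $b$ is small.

Let $D=(-3/4,3/4)^d$. Apply Proposition 1 in $D$ to the functions $u,w$, with coefficients $(\pm1,1)$ and one edge. This gives two fixed couplers $\beta_\pm$ supported in $\{|u|,|w|\le1/8\}$. For every $\kappa'$ of the $r$-th sum, subtract

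$$\zeta b^{m-1}\beta_\pm\big((u-\kappa')/b,\ (w-w_r)/b\big),$$

where the sign is that of the term. Call the result $\phi_r$.

At the design points, $\phi_r$ differs from (4.1) by $\lesssim\zeta+b/\zeta$. Choose $\zeta$ and then $b$ so that (I) holds. We also take $b$ so small that each $\kappa'$ is within $s/(16R)$ of its $\kappa$, and each design point is farther than $b$ from the hinge set $\Sigma$. The measures $\nabla^m\phi_r$ are mutually singular.

The *tiles* are the sets $D_z=b(z+D)$, where $z\in\mathbb Z^d$ and $bz\in[1/(4M),1-1/(4M)]^d$ in the new coordinates. Their union $U$ lies in $\Omega$ and contains the $b$-neighbourhood of the design. After rescaling to $D$, the hinges in a tile form one of six fixed patterns: no hinge, either one of the hyperplanes $u=0$ and $w=0$, both without a coupler, or both with $\beta_+$ or $\beta_-$. All other hinges are at distance at least $1/8$ from $D$. By Proposition 1, $\mathcal S(\Sigma,D_z)$ is spanned by $\mathcal P$ and those $\phi_r$, at most two, whose hinges meet $D_z$.

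*Step 3: the smoothing parameter.* For each $r$, select a tile centred on $\{w=w_r\}$ that meets no other main hyperplane. Such tiles exist near $u=1/(3M)$. Let $T_r$ be the part of $\{w=w_r\}$ whose coordinates are within $b/4$ of the centre of this tile, and now put $\nu_r=|\nabla^m\phi_r|(T_r)$. Then $1/\nu_r\lesssim1$. Define $k=k_{\delta,\gamma}$ by (2.6), with

$$\mu_r=\nu_r|\nabla^m\phi_r|\ \text{ on }T_r,\qquad\mu_r=\Lambda|\nabla^m\phi_r|\ \text{ elsewhere}.$$

Inequality (A.1) of the Appendix gives

$$J_k(\rho_\delta*\phi_a)\le\sum_r\frac{a_r^2}{\gamma_r}\Big\{1+\Lambda^{-1}|\nabla^m\phi_r|([-1,2]^d)\Big\}.$$

Also, $|\rho_\delta*\phi_a-\phi_a|\lesssim\delta$ on $\Omega$ when $|a|_\gamma\le1$. So (II) holds for a suitable $\Lambda$ and small $\delta$.

*Step 4: proof of* (III). Let $J_k(f)\le1$. Then

$$\int_\Omega|\nabla^mf|\le\Big(\int_\Omega 1/k\Big)^{1/2}\lesssim1,\qquad\int_{\Omega\setminus\Sigma^\delta}|\nabla^mf|^2\le\delta .$$

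Apply Lemma 5 to the six patterns, with $2\delta/b$ in place of $\delta$. For each tile we obtain $q_z\in\mathcal P$, and numbers $a_{z,r}$ for those $\phi_r$ whose hinges meet the tile, such that

$$\Big\|f-q_z-\sum_ra_{z,r}\phi_r\Big\|_{L_1(D_z)}\lesssim\delta^{1/d}. \tag{4.2}$$

Let $|z-z'|=1$, and let a main hyperplane of $\phi_r$ pass through both centres. Then $D_z\cap D_{z'}$ contains a cube of side $b/8$, centred on this hyperplane, that meets no coupler and no other main hyperplane. On this cube the two approximations differ by a member of $\mathcal P$ plus a truncated power with coefficient $\pm\zeta(a_{z,r}-a_{z',r})$. Hence $|a_{z,r}-a_{z',r}|\lesssim\delta^{1/d}$.

Such steps connect all tiles met by the hinges of $\phi_r$, because $\{w=w_r\}$ crosses its other main hyperplanes inside $U$. There are $\lesssim1$ tiles, so (4.2) remains true with a single $a_r$ in place of all the $a_{z,r}$'s.

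The remaining $\phi_r$'s are polynomials on $D_z$. Thus on every tile $f-\phi_a$ is within $\lesssim\delta^{1/d}$ of a member of $\mathcal P$. The polynomials of two adjacent tiles differ by $\lesssim\delta^{1/d}$ in $L_1$ on their overlap, and therefore by $\lesssim\delta^{1/d}$ uniformly on $\Omega$. Adding these differences along paths of tiles, we find one $q\in\mathcal P$ with

$$\|f-q-\phi_a\|_{L_1(U)}\lesssim\delta^{1/d}. \tag{4.3}$$

On the ball of radius $b/2$ about $t_i$, the $m$-th derivatives of $f-q-\phi_a$ have $L_2$-norm at most $\delta^{1/2}$. By (4.3) and the Sobolev inequality, $|(f-q-\phi_a)(t_i)|\lesssim\delta^{1/d}$.

It remains to bound $|a|_\gamma$. Let $E_r$ be the unit tensor in the direction of $\nabla^m\phi_r$ on $T_r$. Take smooth functions $0\le\chi_r\le1$ with disjoint supports in $U$, such that $\chi_r=1$ on a proportion at least $1-\tau/8$ of $T_r$. They can be chosen with supports at distance at least a constant multiple of $\tau b$ from $\Sigma\setminus T_r$, and with $m$-th derivatives $\lesssim1$. Put

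$$\Phi=\sum_r\frac{a_r}{\gamma_r\nu_r}\chi_rE_r.$$

For small $\delta$, the integral of $1/k$ over the support of $\chi_r$ is at most $\gamma_r\nu_r^2+\delta$. Therefore

$$\int\Phi\cdot\nabla^m\phi_a\ge(1-\tau/8)|a|_\gamma^2,\qquad\Big|\int\Phi\cdot\nabla^mf\Big|\le\Big(\int|\Phi|^2/k\Big)^{1/2}\le(1+\tau/16)|a|_\gamma .$$

By (4.3) and integration by parts, the two integrals on the left differ by $\lesssim\delta^{1/d}|a|_\gamma$. This is at most $\tau|a|_\gamma/8$ for small $\delta$. Hence $|a|_\gamma\le(1+3\tau/16)/(1-\tau/8)$, which gives $|a|_\gamma^2\le1+\tau$ and proves (III).

Once $\delta$ is fixed, $k_{\delta,\gamma}$, its reciprocal and its Lipschitz constant are all $\lesssim1$. So the Bernstein polynomials in the proof of Theorem 1 satisfy (2.7) with a degree $\lesssim1$, and Lemma 4 gives (a). □

**Proof of Theorem 3(b).** Here $Q_k=I$ on $\mathcal P^\perp$. Let $Q_1$ correspond to the constant parameter 1. By (2.3), all eigenvalues of $Q_1$ on $\mathcal P^\perp$ lie between $\inf k$ and $\sup k$. Testing (2.2) with a multiple of $x_1^m$ shows that the largest one is bounded below by a positive constant.

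Let $z\in\mathcal P^\perp$ be the vector of coefficients of an $m$-th difference at $m+1$ consecutive grid points on a line parallel to an axis. By the Sobolev inequality on a cube of side $(m+1)/L$, the square of this difference of $f$ is at most $CL^{d-2m}J_1(f)$. So $\langle Q_1z,z\rangle\le Cn^{-2}L^{d-2m}$, while $\|z\|^2\ge1/n$. The least eigenvalue is therefore at most $Cn^{-2m/d}$. □

## APPENDIX.

### 1. Construction of the coupler.

**Proof of Lemma 2.** Take $z_0=(0,\pm1)$, $z_1=(0,2)$, $z_2=(\pm1,0)$ and $z_3=(2,0)$, with independent signs. Place any remaining points in general position in the open positive quadrant. The geometric requirements then hold. Define

$$L_{ij}(z)=\det(z_j-z_i,\ z-z_i),\qquad q_{ij}=\frac{L_{ij}^{m-1}}{\prod_{l\ne i,j}L_{ij}(z_l)} .$$

The product has $m$ factors and $L_{ji}=-L_{ij}$, so $q_{ji}=-q_{ij}$.

We claim that $\sum_{j\ne i}q_{ij}=0$. Translate $z_i$ to the origin and rotate the axes so that $z_j=r_j(1,\theta_j)$ for $j\ne i$. In these coordinates,

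$$q_{ij}(u,w)=\Big(\prod_{l\ne i}r_l\Big)^{-1}\frac{(w-\theta_ju)^{m-1}}{\prod_{l\ne i,j}(\theta_l-\theta_j)} .$$

The sum over $j$ is a multiple of a divided difference, on $m+1$ nodes, of a polynomial of degree $m-1$ in $\theta$. It therefore vanishes.

Let $\omega_{ij}$ be the winding number of the triangle $z_0\to z_i\to z_j\to z_0$, and put $\beta=\sum_{1\le i<j}q_{ij}\omega_{ij}$. This function has compact support. For $1\le i<j$, its piece on the left of the segment $z_i\to z_j$ exceeds the piece on the right by $q_{ij}$. For the segment $z_0\to z_i$ the excess is $\sum_{j\ne0,i}q_{ij}=q_{0i}$. So $\beta$ is a hinged function with constant nonzero jumps on the segments.

The jump on $[z_0,z_1]$ is a positive multiple of $1/\prod_{l\ne0,1}u(z_l)$, so it has the sign of $u(z_2)$. Likewise, the jump on $[z_2,z_3]$ has the sign of $w(z_0)$. Choose these to be the signs of $c$ and $c'$. Since $m\ge2$, separate dilations of the two axes give the required magnitudes. □

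### 2. Proofs of the remaining lemmas.

We use two standard facts (Brenner and Scott 2008, Chapter 4). Let $Z$ be a bounded open convex set, and let $\Pi f\in\mathcal P$ be the Taylor polynomial of $f$ averaged over a ball in $Z$. The Bramble–Hilbert lemma states that $\|f-\Pi f\|_{W_1^m(Z)}\le C\int_Z|\nabla^mf|$. Sobolev's representation states that

$$(f-\Pi f)(x)=\int_Z\Theta(x,x')\cdot\nabla^mf(x')\,dx',\qquad|\Theta(x,x')|\le C|x-x'|^{m-d},$$

where $\Theta$ is continuous off the diagonal of $\bar Z\times\bar Z$. The constants depend only on $m$, $d$, the ball and a bound for the diameter of $Z$.

**Proof of Lemma 3.** Write $k=k_{\delta,\gamma}$, $v=1/k$, $\phi_a=\sum_ra_r\phi_r$ and $|a|_\gamma^2=\sum_ra_r^2/\gamma_r$. We show that, modulo $\mathcal P$, the Hausdorff distance between the sets

$$\{f:J_k(f)\le1\}\quad\text{and}\quad\{\phi_a:|a|_\gamma\le1\}$$

tends to zero uniformly in $\gamma$. The distance is taken in $L_2(F)$, and also in $C(\bar\Omega)$ when $2m>d+1$. By (2.2), the first statement gives convergence in operator norm. The second gives uniform convergence of kernels, by polarization, since (2.2) also holds for sums and differences of two point evaluations.

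Let $\phi$ be a hinged function with $\nabla^m\phi=\xi\mu$ for a nonnegative measure $\mu$. By the Cauchy–Schwarz inequality, $|\rho_\delta*(\xi\mu)|^2\le(\rho_\delta*\mu)\,\{\rho_\delta*(|\xi|^2\mu)\}$. So whenever $1/k\ge\rho_\delta*\mu$,

$$J_k(\rho_\delta*\phi)\le\int_{\Omega^\delta}|\xi|^2d\mu, \tag{A.1}$$

where $\Omega^\delta$ is the $\delta$-neighbourhood of $\Omega$. For $\phi=\phi_a$, mutual singularity gives

$$\int_\Omega|\xi|^2d\mu=|a|_\gamma^2. \tag{A.2}$$

Since $\mu(\partial\Omega)=0$, we have $J_k(\rho_\delta*\phi_a)\le1+o(1)$ uniformly for $|a|_\gamma\le1$. Also $\rho_\delta*\phi_a\to\phi_a$ uniformly. This proves one half of the convergence.

For the other half, take any sequences $\delta_j\to0$, $\gamma^{(j)}\to\gamma$ and $f_j$ with $J_{k_j}(f_j)\le1$ and $\Pi f_j=0$, where $k_j=1/v_j$ is the corresponding parameter. It suffices to find a subsequence that converges to some $q+\phi_a$ with $q\in\mathcal P$ and $|a|_\gamma\le1$.

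We have $\int_\Omega|\nabla^mf_j|\le(\int_\Omega v_j)^{1/2}\le C$. So a subsequence converges in $W_1^{m-1}(\Omega)$ to some $f$. For every smooth tensor field $\Phi$ with compact support in $\Omega$,

$$\Big|\int\Phi\cdot\nabla^mf_j\Big|^2\le\int|\Phi|^2v_j\to\int|\Phi|^2d\mu .$$

By the Riesz theorem, $\nabla^mf=\xi\mu$ in $\Omega$ with $\int_\Omega|\xi|^2d\mu\le1$. Hence $f\in\mathcal S(\Sigma,\Omega)$. Rigidity gives $f=q+\phi_a$, and (A.2) gives $|a|_\gamma\le1$.

It remains to improve the mode of convergence. On a small ball about a design point, $\int|\nabla^mf_j|^2\le\delta_j$ for large $j$. So $f_j\to f$ in $W_2^m$ on this ball, and hence at the point. This settles the finite design.

For the continuous design, note that the integral of $v_j$ over any ball of radius $s\le1$ is at most $Cs^{d-1}$, because $\mu$ has this property. Summing over dyadic shells gives, for $\alpha>1$,

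$$\int_{|x-x'|<s}|x-x'|^{\alpha-d}v_j(x')\,dx'\le Cs^{\alpha-1}. \tag{A.3}$$

Use a continuous cutoff to split $\Theta$ into a continuous kernel and a kernel supported in $|x-x'|<s$. For fixed $s$, the first kernel maps the $L_1$-bounded sequence $\nabla^mf_j$ to a precompact subset of $C(\bar\Omega)$. Let $r_j$ be the contribution of the second. By the Cauchy–Schwarz inequality and (A.3) with $\alpha=m$,

$$r_j(x)^2\le Cs^{m-1}\int_{\Omega\cap\{|x-x'|<s\}}|x-x'|^{m-d}k_j(x')|\nabla^mf_j(x')|^2dx' .$$

Hence $\int_\Omega r_j^2\le Cs^{2m-1}$. If $2m>d+1$, then (A.3) with $\alpha=2m-d$ gives $\sup r_j^2\le Cs^{2m-d-1}$. Since $s$ is arbitrary, $(f_j)$ is precompact in $L_2(\Omega)$, and in $C(\bar\Omega)$ when $2m>d+1$. □

**Proof of Lemma 4.** Let $e_1,\dots,e_N$ be an orthonormal basis of $\mathcal P^\perp$. Take for the $\psi_r$'s the $N^2$ vectors

$$(2N-1)^{-1/2}Q^{1/2}e_i,\qquad(2N-1)^{-1/2}Q^{1/2}(e_i\pm e_j),\quad i<j .$$

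Then $\sum_r\psi_r\otimes\psi_r=Q$.

Let $\Delta$ be a symmetric operator on $\mathcal P^\perp$ with $\|\Delta\|\le\lambda/(4N)$, and let $(\Delta'_{ij})$ be the matrix of $Q^{-1/2}\Delta Q^{-1/2}$. Give the vectors above the weights $1+(2N-1)\Delta'_{ii}$ and $1\pm(2N-1)\Delta'_{ij}/2$, respectively. These weights form a point $\gamma(\Delta)\in\Gamma$, and $\sum_r\gamma_r(\Delta)\psi_r\otimes\psi_r=Q+\Delta$.

By (2.3) and (2.7), the map $\Delta\mapsto Q+\Delta-Q_{k_{\gamma(\Delta)}}$ is continuous and sends the ball $\|\Delta\|\le\lambda/(4N)$ into itself. By Brouwer's theorem it has a fixed point, and at that point $Q_{k_{\gamma(\Delta)}}=Q$. □

**Proof of Lemma 5.** Denote the expression in parentheses by $\omega$. Choose finitely many hyperplanes so that $\Sigma$ is a union of closed facets of their arrangement. They cut $D$ into open convex cells $Z$.

Let $Z_\delta$ consist of the points of $Z$ farther than $\delta$ from all the hyperplanes. This set is convex, it contains a fixed ball for small $\delta$, and $Z\setminus Z_\delta$ has volume $O(\delta)$. Let $q_Z$ be the Taylor polynomial of $f$ averaged over that ball.

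Apply the Bramble–Hilbert lemma on $Z_\delta$ and on $Z$. On $Z\setminus Z_\delta$ use the embedding $W_1^1(Z)\subset L_{d/(d-1)}(Z)$ and Hölder's inequality. Together these give

$$\|f-q_Z\|_{W_1^{m-1}(Z)}\le C\omega .$$

Suppose that $Z$ and $Z'$ share a facet. By the trace theorem, the derivatives of $q_Z-q_{Z'}$ of order at most $m-2$ have $L_1$-norm at most $C\omega$ on it. If the facet is not contained in $\Sigma$, a fixed ball centred on it lies in $D\setminus\Sigma^\delta$ for small $\delta$. The Bramble–Hilbert lemma on this ball then shows that all coefficients of $q_Z-q_{Z'}$ are at most $C\omega$ in absolute value.

The families $(q_Z)$ form a finite-dimensional space. We have bounded by $C\omega$ finitely many seminorms on it, and their common null space is $\mathcal S(\Sigma,D)$. Hence $(q_Z)$ is within $C\omega$ of $\mathcal S(\Sigma,D)$, and so is $f$. □
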